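# Variance Limits of Excited-State Variational Monte Carlo with Independent Walkers

Claude

*Autonomous unpublished manuscript*

## Abstract

In ground-state variational Monte Carlo (VMC), the sampling noise vanishes at the solution. NestedLoRA-VMC computes $K$ states from independent walkers without penalty weights, but its overlap term stays noisy at the exact eigenstates. We determine how far this noise can be reduced, assuming exact samples and a variational guarantee for every Hamiltonian with $K$ negative bound-state energies. With $N=o(K)$ walkers per state on a $K$-fold degenerate level, the NestedLoRA estimator is asymptotically optimal, constant included, among normalization-free estimators that are affine in each walker's wavefunction ratios. Every such estimator needs order $K^2$ walkers to resolve the energy of one state. With $M\ge 4K\ln K$ walkers from the sum of the squared ansatzes, the minimax variance at the solution is $(1-1/K)^M\sum_kE_k^2$, up to a factor $1+O(1/K)$. A new penalty-free objective attains this value through a product of random projections. The rate $(1-1/K)^M$ is also sharp for unbiased gradients of smooth objectives and, at fixed $K$ on a degenerate level, for per-state sampling.

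## 1 Introduction

Variational Monte Carlo (VMC) solves the Schrödinger equation by minimizing an energy estimated from samples, called walkers. Its precision rests on the *zero-variance principle*: at an eigenstate, every walker reports the same local energy. An excited-state method must also keep its $K$ ansatzes apart, and the mechanism that does so can add noise.

Two penalty-free mechanisms are available. Natural excited states VMC (NES-VMC) [1] samples a determinant of the ansatzes. It keeps the zero-variance principle, but couples $K$ walkers and needs $K^2$ Laplacians for each such group. NestedLoRA-VMC, due to Jeong, Ryu, Yun and Wornell [2], samples the states independently and spends one Laplacian per walker. Its authors observe that the local energies become constant at the solution, whereas the local overlaps remain heavy-tailed and are biased by clipping [2, Section 3.3.1].

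We ask how much of this noise is forced by independent walkers and a global optimality guarantee. The answer is governed by the probability $q^M$ that $M$ uniform draws miss a given one of $K$ items, where

$$q:=1-1/K .$$

**Contributions.** We prove three pairs of matching bounds (Table 1). First, we show that the NestedLoRA estimator is optimal in its own class when there are many degenerate states and few walkers per state. Second, we find the best exponential rate that per-state sampling allows at fixed $K$. Third, we find the minimax variance under pooled sampling, including its leading constant. On a large degenerate level, the last construction reduces the number of walkers from order $K^2$ to $(1+o(1))K\ln K$. It also admits an unbiased gradient whose variance at the solution is exponentially small.

**Table 1.** Variance at orthonormal eigenfunctions of a $K$-fold level of energy $-1$. The last two lower bounds are worst cases over such levels.

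| Estimator | Walkers | Variance | Lower bound |
|---|---|---|---|
| NestedLoRA-VMC [2] | $N$ per state | $2K(K-1)/N^2$ | $(2-o(1))K^2/N^2$, if ratio-linear and $N=o(K)$ |
| Theorem 3.2 | $N$ per state | $q^{KN+O_K(\log N)}$ | $q^{KN}$ |
| Theorem 4.1 | $M\ge4K\ln K$, pooled | $\le(1+O(1/K))Kq^M$ | $Kq^M$ |

**Organization.** Section 2 defines the model and reviews prior work. Sections 3 and 4 treat per-state and pooled sampling, and Section 5 states the limitations. All proofs are in the appendix.

## 2 Preliminaries

Let $K\ge2$. An *instance* consists of an operator $H$ and ansatzes $f=(f_1,\dots,f_K)^\top\ne0$ in its domain. The operator is self-adjoint and bounded below on a closed subspace of a real $L^2$ space. As in [2, Theorem D.1], its lowest eigenvalues $E_1\le\dots\le E_K$ are negative and lie below the essential spectrum. We also assume that $Hf_k=0$ almost everywhere on $\{f_k=0\}$, which is automatic for molecular Hamiltonians.

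We call $f$ a *solution* if the $f_k$ are orthogonal, have equal norms, and span the same space as some orthonormal eigenfunctions for $E_1,\dots,E_K$.

### 2.1 Samplers and variational estimators

We consider two samplers, each of which draws independent walkers.

- *Per-state sampling* assumes that every $f_k$ is nonzero and draws $N$ walkers from each Born density $f_k^2/\|f_k\|^2$.
- *Pooled sampling* draws $M$ walkers from the density proportional to $|f(x)|^2=\sum_kf_k(x)^2$.

Neither sampler needs the norms of the ansatzes.

An *estimator* $\hat L$ is a possibly randomized function of the values of $f$ and $Hf$ at the walkers. Fix $\alpha\in\{1,2\}$. The estimator is *valid* if

$$\mathbb E\hat L\ \ge\ E^\star_\alpha:=-\sum_{k=1}^K|E_k|^\alpha\qquad\text{on every instance},\tag{1}$$

and it is *tight* at an instance where equality holds. Validity expresses the penalty-free guarantee, since it uses no information on the energy gaps. An estimator may contain constants tuned to one instance, provided that (1) still holds on all of them.

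The case $\alpha=1$ is the usual bound on $\sum_kE_k$, and our constructions use it. The NestedLoRA estimator is

$$\hat J=\sum_k\bigl(2\lambda_k\bar{\mathcal E}_k+\lambda_k^2\bigr)+2\sum_{k<\ell}\lambda_k\lambda_\ell\hat R_{k\ell}\hat R_{\ell k},\tag{2}$$

where $\bar{\mathcal E}_k$ and $\hat R_{k\ell}$ are the means of $\mathcal E_k:=Hf_k/f_k$ and $f_\ell/f_k$ over the walkers of state $k$. By [2, Theorem D.1], it is valid with $\alpha=2$ for all $\lambda_k\ge0$. It is tight at orthonormal eigenfunctions when $\lambda_k=-E_k$.

### 2.2 Prior works on noise in excited-state VMC

**(1) Overlap-based methods.** Penalty methods [3, 4] and NestedLoRA-VMC estimate pairwise overlaps. Gao et al. [5] reduce the average variance of an overlap from $O(K/M)$ to $O(1/M)$ by sharing $M$ walkers among the states, conditionally on the norm ratios. These rates are polynomial in the batch size. Sampling a sum of squared ansatzes is itself an established device [3, 6].

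**(2) Subspace methods.** NES-VMC has zero variance on invariant subspaces [1, 6], but its walkers are dependent. Solving a sampled generalized eigenvalue problem also has zero variance [7], but it is biased at finite batch size. Our lower bounds show that exact zero variance requires giving up independence or validity.

**(3) Techniques.** Our objectives modify the orbital minimization functionals of Mauri, Galli and Car [8], in the operator form of Ryu, Zhou and Wornell [9]. We estimate them with the randomized Kaczmarz projections of Strohmer and Vershynin [10], and compute second moments by the tensor lifting of [11]. The lower bounds use the Chapman–Robbins argument [12], its low-degree version [13], and the coupon-collector obstruction familiar from row sampling [14].

## 3 Variance limits for per-state sampling

With the sampler of NestedLoRA-VMC, the best variance is exponentially small in $N$ at fixed $K$. For estimators of the same form as (2), however, no improvement is possible while $N$ is much smaller than $K$.

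### 3.1 Optimality of NestedLoRA for many states

For a walker $x$ of state $k$, write $t(x):=f(x)/f_k(x)$. We call an estimator *ratio-linear* if it is a function of these vectors and of each walker's own local energy $\mathcal E_k(x)$, with two properties:

- for fixed local energies, it is affine in each $t(x)$ separately;
- it is unchanged by the substitutions induced by rescaling the individual $f_k$.

The class contains (2), squared-overlap penalties whose weights depend on the local energies, and their higher-order analogues over distinct walkers.

**Theorem 3.1 (Ratio-linear estimators).** *Let $E_1=\dots=E_K=-1$, and let $f$ consist of orthonormal eigenfunctions for these energies, each nonzero almost everywhere. If $N<K-1$, every valid ratio-linear estimator that is tight at $f$ satisfies*

$$\operatorname{Var}\hat L\ \ge\ \frac{2(K-1)^2(K-1-N)}{KN^2}-\frac12$$

*at $f$. The estimator (2) with $\lambda_k=1$ has variance exactly $2K(K-1)/N^2$ there.*

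The ratio of the two expressions tends to one when $N=o(K)$. For $N\le(K-1)/2$, the lower bound is at least $3/2$. A standard deviation below the energy of one state therefore requires more than $K(K-1)/2$ walkers. Since NestedLoRA-VMC spends one Laplacian on each walker, the order $K^2$ returns through the batch size.

The proof compares $f$ with a collapsed tuple whose normalized overlaps all equal $-1/(K-1)$ (Appendix B.1).

### 3.2 The optimal exponent at fixed $K$

To go beyond pairwise overlaps, let $\pi_k$ be the orthogonal projection onto $f_k$, and let $N=2n$. Define $\mathcal B$ as the average of

$$(I-\pi_{k_1})\cdots(I-\pi_{k_{Kn}})$$

over all words in which each index appears $n$ times. We use the objective $\operatorname{tr}\bigl(H(I-\mathcal B^2)\bigr)$.

**Theorem 3.2 (Per-state sampling).**

*(i) There is an instance with $E_1=\dots=E_K=-1$ and orthonormal eigenfunctions $f$ at which every valid, tight estimator has variance at least $q^{KN}/(1-q^{KN})$.*

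*(ii) Let $N$ be even and $d_1,\dots,d_K\in\mathbb R$. The objective above has an unbiased ratio-linear estimator that is valid and tight at every solution. At a solution with $Hf_k=d_kf_k$ for all $k$, its variance is at most*

$$(KN)^{3K^2}\,q^{KN}\sum_kd_k^2 .$$

Part (i) covers arbitrary estimators, including those that clip or reweight. The constants $d_k$ play the role of the running eigenvalue estimates in [2], and they affect only the variance. At fixed $K$, the best worst-case variance on a degenerate level is thus $q^{KN+O(\log N)}$, against order $N^{-2}$ for (2).

## 4 Variance limits for pooled sampling

Pooled sampling attains the same exponent without the large prefactor. It also gives an estimator that can be evaluated in one pass over the walkers.

### 4.1 An objective from random projections

Write $Z:=\sum_k\|f_k\|^2$, and define

$$\mathsf G:=Z^{-1}\!\int ff^\top,\qquad \mathsf H:=Z^{-1}\!\int (Hf)f^\top .$$

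We assume

$$M\ge K,\qquad \delta:=Mq^{M-1}\le1,\tag{3}$$

which holds for $M\ge4K\ln K$. Set $c:=1-q^M-\delta/K$. Since $q^M=\delta q/M$, we have $c\ge\max(q^2,\,1-2\delta/K)$. Our objective is

$$\mathcal L(f):=\operatorname{tr}\bigl(Q(\mathsf G)\mathsf H\bigr),\qquad Q(s):=\frac1c\Bigl(\sum_{i=0}^{M-1}(1-s)^i-\delta\Bigr).\tag{4}$$

An eigenvector of $\mathsf G$ with eigenvalue $s$ enters the energy with occupation

$$h(s):=sQ(s)=\frac{1-(1-s)^M-\delta s}{c}.$$

The term $\delta s$ places the maximum of $h$ at $s=1/K$, the eigenvalue at a solution. Condition (3) keeps $h$ nonnegative on $[0,1]$, so $H$ may be unbounded above.

For walkers $x_1,\dots,x_M$, put

$$u_i:=\frac{f(x_i)}{|f(x_i)|},\qquad P_i:=u_iu_i^\top,\qquad \Pi_i:=(I-P_i)\cdots(I-P_1),\qquad\Pi_0:=I .$$

We estimate (4) by

$$\hat L_0:=\frac1c\sum_{i=1}^Mu_i^\top\bigl(\Pi_{i-1}-q^{M-1}I\bigr)\frac{(Hf)(x_i)}{|f(x_i)|}.\tag{5}$$

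The matrices $\Pi_i$ are contractions, and (5) involves no matrix inverse and no clipping.

**Theorem 4.1 (Minimax variance).**

*(i) For all negative $E_1\le\dots\le E_K$ and all $M\ge1$, there is a solution with these energies at which every valid, tight estimator satisfies*

$$\operatorname{Var}\hat L\ \ge\ \frac{q^M}{1-q^M}\sum_k|E_k|^{2\alpha}.$$

*(ii) Assume (3). On every instance, $\mathbb E\hat L_0=\mathcal L(f)\ge\sum_kE_k$, with equality exactly at the solutions. At every solution,*

$$\operatorname{Var}\hat L_0\ \le\ \frac{q^M}{c^2}\sum_kE_k^2 .$$

For $\alpha=1$, the two bounds differ by at most the factor $c^{-2}=1+O(\delta/K)$. For energies equal to $-1$ and any fixed target variance, $(1+o(1))K\ln K$ walkers are therefore necessary and sufficient as $K\to\infty$.

Sequential nesting also applies. If $f_{1:k-1}$ are orthonormal eigenfunctions for $E_1,\dots,E_{k-1}$, the equality case shows that the order-$k$ objective is minimized exactly by the unit eigenfunctions for $E_k$ orthogonal to them.

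### 4.2 At most one Laplacian per walker

Equation (5) applies $H$ to all $K$ ansatzes at each walker. A control variate removes this cost. For a fixed $K\times K$ reference matrix $D$, define

$$r:=Hf-Df,\qquad \hat Q:=\frac1c\Bigl(\sum_{i=0}^{M-1}\Pi_i-\delta I\Bigr),$$

$$T(D):=\frac1c\operatorname{tr}\Bigl[D\Bigl(I-\Pi_M-q^{M-1}\sum_{i=1}^MP_i\Bigr)\Bigr].$$

Draw $J$ further walkers. For each such walker $y$, let $w=\hat Qf(y)/|f(y)|$, choose one index $k$ with probability $w_k^2/|w|^2$, and record

$$\xi:=\frac{|w|^2}{w_k}\,\frac{r_k(y)}{|f(y)|},$$

with $\xi=0$ if $w=0$. Let $\hat L_1$ be $T(D)$ plus the mean of these $J$ values. It costs $J$ single-network Laplacians, $K(M+J)$ forward evaluations and $O(K^2(M+J))$ arithmetic operations.

**Proposition 4.1.** *Assume (3). Then $\mathbb E\hat L_1=\mathcal L(f)$ for every $D$. At a solution with $Hf=Df$, we have $\hat L_1=\hat L_0$. On any instance with $\mathsf G\succeq\gamma I/K$ for some $\gamma\in(0,1]$, the choice $D=\mathsf H\mathsf G^{-1}$ gives*

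$$\operatorname{Var}\hat L_1\le\frac4{c^2}\Bigl(K\|D\|_F^2\,e^{-\gamma M/K}+\frac{K^2\sigma^2}{\gamma^2J}\Bigr),$$

*where $\sigma^2:=Z^{-1}\sum_k\|f_k\|^2\sigma_k^2$ and $\sigma_k^2$ is the local-energy variance of $f_k$.*

For equal norms, $K^2\sigma^2/J$ is the variance of $\sum_k\bar{\mathcal E}_k$ alone when it is given $J$ Laplacians. Thus well-conditioned ansatzes pay a constant multiple of the ordinary energy noise, plus an exponentially small term.

### 4.3 Gradient estimators

The same exponent governs the gradient. Here an estimator also sees $\dot f$ and $H\dot f$ at the walkers, where $\dot f$ is a direction with components in the domain of $H$. We write $\|\dot f\|^2:=\sum_k\|\dot f_k\|^2$.

**Theorem 4.2 (Gradient variance).**

*(i) Let an objective be continuously differentiable in $(\mathsf G,\mathsf H)$, including at singular $\mathsf G$. Suppose that it is at least $\sum_kE_k$ on every instance, with equality at the solutions. For all negative energies, there are a solution with these energies and a direction with $\|\dot f\|^2=Z/K$ at which every everywhere-unbiased estimator of the directional derivative from $M$ pooled walkers has variance at least $KE_1^2q^M/M^2$.*

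*(ii) Assume (3), and fix a symmetric $D$. The directional derivative of $\mathcal L$ has an everywhere-unbiased estimator that uses $M+1$ pooled walkers and $K$ Laplacians. At a solution with $Hf=Df$, its variance is at most*

$$\frac{64M^2q^{M-1}}{c^2}\,\frac{\|\dot f\|^2}{Z}\sum_kE_k^2 .$$

For comparison, the product of the overlap ratio and the score in the NestedLoRA gradient can have infinite variance at the solution [2, Appendix F.2.1].

## 5 Conclusion

For the two samplers considered, a penalty-free guarantee rules out an exact zero-variance principle, but the unavoidable noise decays exponentially in the number of walkers per state. NestedLoRA-VMC is optimal among ratio-linear estimators on large degenerate levels with small batches. Pooled sampling with random projections goes beyond that class and attains the minimax constant.

**Limitations.** We assume exact independent samples and prove no convergence result for training. The lower bounds use validity over general operators, so knowledge of a particular molecule may permit less noise. Our objective (4) has exponentially small curvature along changes of basis at a solution, so in practice the individual states may require a diagonalization, as in NES-VMC. The variance bounds with reference constants assume their exact values, although unbiasedness does not. Finally, we give no efficient evaluation of the estimator in Theorem 3.2, and we leave open whether a nonlinear per-state estimator can work with $N=O(\log K)$.

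## Appendix A: Two lemmas

The first lemma gives the variational guarantee of both constructions. The second bounds the variance of a product of random projections.

**Lemma A.1 (Fractional occupations).** *Let $0\preceq\rho\preceq I$ have rank at most $K$ and range in the domain of $H$. Then $\operatorname{tr}(H\rho)\ge\sum_kE_k$. Equality holds exactly when $\rho$ projects onto the span of orthonormal eigenfunctions for $E_1,\dots,E_K$.*

*Proof.* Diagonalize the compression of $H$ to the range of $\rho$, with eigenvalues $\omega_1\le\dots\le\omega_d$ and orthonormal eigenvectors $\chi_j$. Put $\rho_j=\langle\chi_j,\rho\chi_j\rangle\in(0,1]$. Consider

$$\operatorname{tr}(H\rho)=\sum_{j\le d}\rho_j\omega_j\overset{(a)}\ge\sum_{j\le d}\rho_jE_j\overset{(b)}\ge\sum_{j\le K}E_j .$$

Here (a) is the min–max principle, and (b) uses $E_j<0$.

Equality forces $d=K$, $\rho_j=1$ and $\omega_j=E_j$. Since $\rho\preceq I$, it follows that $\rho\chi_j=\chi_j$. A unit vector of energy $E_j$ that is orthogonal to orthonormal eigenfunctions for $E_1,\dots,E_{j-1}$ is itself an eigenfunction [2, Lemma D.2]. Induction on $j$ shows that every $\chi_j$ is one. The converse is immediate. ∎

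**Lemma A.2 (Random projections).** *Let $u_1,\dots,u_M$ be i.i.d. unit vectors with $\mathbb Eu_iu_i^\top=I/K$, and let $D$ be symmetric and negative semidefinite. Then $Y=\operatorname{tr}(D\Pi_M)$ satisfies $\operatorname{Var}Y\le q^M\operatorname{tr}D^2$.*

*Proof.* Put $b=1-2/K$ and $C=\mathbb E[P_1\otimes P_1]$. Then $0\preceq C\preceq\mathbb E[P_1\otimes I]=I/K$. Consider

$$\begin{aligned}
\mathbb EY^2&\overset{(a)}=\operatorname{tr}\bigl[(D\otimes D)(bI+C)^M\bigr]\\
&\overset{(b)}\le b^M(\operatorname{tr}D)^2+K(q^M-b^M)\,\mathbb E(u_1^\top Du_1)^2\\
&\overset{(c)}\le q^{2M}(\operatorname{tr}D)^2+q^M\operatorname{tr}D^2 .
\end{aligned}$$

- (a) uses independence and $\mathbb E[(I-P_1)\otimes(I-P_1)]=bI+C$.
- (b) uses $D\otimes D\succeq0$ and the chord bound $(b+z)^M\le b^M+Kz(q^M-b^M)$ on $[0,1/K]$.
- (c) uses $0\le b\le q^2$ and $(u^\top Du)^2\le u^\top D^2u$.

Subtracting $(\mathbb EY)^2=q^{2M}(\operatorname{tr}D)^2$ gives the claim. ∎

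## Appendix B: Deferred proofs for per-state sampling

In every lower bound, we may assume that the variance is finite.

### B.1 Proof of Theorem 3.1

*Expansion.* Fix all local energies at $-1$. The estimator becomes a polynomial $\sum_ma_mt^m$. A monomial $m$ selects a set of $|m|$ walkers and, for each selected walker $x$, one ratio $t_\ell(x)$ with $\ell$ different from the state of $x$. By invariance under rescaling, only *balanced* monomials occur: each index appears equally often in numerators and denominators.

For a walker of any state, $\mathbb E[t_\ell t_j]=\langle f_\ell,f_j\rangle$, which includes the case of its own coordinate $t_k=1$. The monomials are therefore orthonormal. With tightness, this gives

$$a_\emptyset=-K,\qquad\operatorname{Var}\hat L=\sum_{m\ne\emptyset}a_m^2 .$$

The estimator (2) has $\binom K2N^2$ nonconstant monomials, each with coefficient $2/N^2$. Its variance is $2K(K-1)/N^2$.

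*A collapsed instance.* Let $\chi=K^{-1/2}\sum_kf_k$ and $f_k'=f_k-K^{-1/2}\chi$. Let $P'$ project onto the $(K-1)$-dimensional span of $f'$, and put $H'=-P'-\varepsilon|\chi\rangle\langle\chi|$ with $0<\varepsilon<1$.

On $(H',f')$, every local energy is again $-1$, and every ratio between distinct states has mean $-1/(K-1)$. Validity and $\varepsilon\to0$ give

$$\sum_{m\ne\emptyset}a_m\Bigl(\frac{-1}{K-1}\Bigr)^{|m|}\ge1 .$$

By Cauchy–Schwarz, $\operatorname{Var}\hat L\ge1/\Sigma$, where $\Sigma$ is the sum of $(K-1)^{-2|m|}$ over nonempty balanced monomials.

*Counting.* In a balanced monomial, match the numerators with index $\ell$ to the selected walkers of state $\ell$. This produces disjoint directed cycles of walkers, in which consecutive walkers belong to different states. The cycles determine the monomial.

There are at most $KN((K-1)N)^{j-1}/j$ such cycles of length $j\ge2$. With $\tau=N/(K-1)<1$, we obtain

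$$1+\Sigma\le\prod_{\text{cycles }\mathcal C}\bigl(1+(K-1)^{-2|\mathcal C|}\bigr)\le\exp\Bigl(\frac1q\sum_{j\ge2}\frac{\tau^j}j\Bigr)\le e^\beta,\qquad\beta:=\frac{\tau^2}{2q(1-\tau)} .$$

Hence $\operatorname{Var}\hat L\ge1/(e^\beta-1)\ge1/\beta-1/2$, which is the stated bound. ∎

### B.2 Proof of Theorem 3.2

*Lower bound.* Take $K$ sites with counting measure and $H=-I$. Choose an orthonormal basis $f$ with $f_k(1)=K^{-1/2}$ for every $k$. The event $\mathcal A$ that no walker visits site $1$ has probability $q^{KN}$.

Form a second instance by setting every $f_k(1)$ to zero and raising the energy of site $1$ to $-\varepsilon$. Its data have the law of the original data conditioned on $\mathcal A$. Validity and $\varepsilon\to0$ give $\mathbb E[\hat L\mid\mathcal A]\ge-K+1$, whereas $\mathbb E\hat L=-K$. Thus $\operatorname{Cov}(\hat L,1_{\mathcal A})\ge\Pr(\mathcal A)$, and Cauchy–Schwarz proves (i).

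*Variational guarantee.* The operator $\mathcal B$ is a contraction, and reversal of words shows that it is self-adjoint. It is the identity on the orthogonal complement of the span of $f$. At a solution, it vanishes on that span. Lemma A.1 with $\rho=I-\mathcal B^2$ shows that any unbiased estimator of $\operatorname{tr}(H\rho)$ is valid and tight at every solution.

*The estimator.* Expand formally

$$\rho=\sum_wa_w\pi_{k_1}\cdots\pi_{k_m},$$

over nonempty words $w=(k_1,\dots,k_m)$ with at most $N$ copies of each index. All expressions below are invariant under rescaling, so we take $\|f_k\|=1$ and write $S_{k\ell}=\langle f_k,f_\ell\rangle$. Then

$$\operatorname{tr}(H\rho)=\sum_wa_wS_{k_1k_2}\cdots S_{k_{m-1}k_m}\Bigl(d_{k_1}S_{k_mk_1}+\langle f_{k_m},(H-d_{k_1})f_{k_1}\rangle\Bigr).\tag{6}$$

For the second term, choose distinct walkers $x_i$ of states $k_i$. The product

$$(\mathcal E_{k_1}(x_1)-d_{k_1})\,t_{k_m}(x_1)\prod_{i=2}^mt_{k_{i-1}}(x_i)$$

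is unbiased and ratio-linear. It vanishes when $Hf_k=d_kf_k$ for all $k$.

For the first term, split the walkers into two halves with $n$ per state. Assign to a walker $x$ of state $k$ the matrix $A_k(t(x))$, where

$$A_k(z):=z_kI-e_kz^\top$$

and $e_k$ is the $k$th coordinate vector. Its mean is $I-e_ke_k^\top S$. Let $\hat B_1$ and $\hat B_2$ be the products of these matrices over the two halves, each averaged over all orderings. With $D=\operatorname{diag}(d_k)$, the same formal expansion shows that $\operatorname{tr}(D(I-\hat B_1\hat B_2))$ is ratio-linear and unbiased for the first term of (6).

At a solution with $Hf_k=d_kf_k$, independence of the halves gives

$$\operatorname{Var}\hat L\le\Bigl(\sum_kd_k^2\Bigr)\bigl(\mathbb E\|\hat B_1\|_F^2\bigr)^2.\tag{7}$$

*Reduction to one vector per state.* The matrix $\hat B_1$ is a multilinear function of $Kn$ independent vectors with $\mathbb E[tt^\top]\preceq I$. Hence $\mathbb E\|\hat B_1\|_F^2$ is at most the squared Euclidean norm of its coefficient tensor. This tensor is symmetric in the $n$ arguments of each state.

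For $z$ uniform on the unit sphere of $\mathbb C^K$, the projector onto symmetric tensors equals $\binom{n+K-1}n\mathbb E(zz^*)^{\otimes n}$ [15]. Applying this identity to each state gives

$$\mathbb E\|\hat B_1\|_F^2\le K\binom{n+K-1}{n}^{K}\sup\|B(z^1,\dots,z^K)\|^2 .$$

Here $B(z^1,\dots,z^K)$ is the value of the multilinear function when every argument of state $k$ equals the complex unit vector $z^k$, and $\|\cdot\|$ is the operator norm.

*The exponent.* The matrix $\binom{Kn}{n,\dots,n}B(z^1,\dots,z^K)$ is the coefficient of $\omega_1^n\cdots\omega_K^n$ in

$$\Bigl(\sum_k\omega_kA_k(z^k)\Bigr)^{Kn}=\bigl((\operatorname{tr}W)I-W\bigr)^{Kn},\qquad W:=\sum_k\omega_ke_k(z^k)^\top .$$

For $|\omega_k|=1$, we have $\|W\|_F^2=K$. For complex unit vectors $v,v'$, Cauchy–Schwarz gives

$$\bigl|v^*((\operatorname{tr}W)I-W)v'\bigr|^2\le K\,\|(v^*v')I-v'v^*\|_F^2=K\bigl((K-2)|v^*v'|^2+1\bigr)\le K^2q .$$

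Cauchy's coefficient estimate therefore bounds the norm of the coefficient by $(K\sqrt q)^{Kn}$. The central multinomial coefficient is at least $K^{Kn}/(Kn+1)^{K-1}$, and $\binom{n+K-1}n\le(Kn+1)^{K-1}$. It follows that

$$\mathbb E\|\hat B_1\|_F^2\le K(Kn+1)^{(K-1)(K+2)}q^{Kn}.$$

Substitute this into (7), and use $Kn+1\le KN$ and $2+2(K-1)(K+2)\le3K^2$. This proves (ii). ∎

## Appendix C: Deferred proofs for pooled sampling

Our pooled estimators are invariant under a common rescaling of the ansatzes. We therefore take $Z=1$ in the upper bounds.

### C.1 Proof of Theorem 4.1

*Lower bound.* Take $K$ sites with counting measure, $H=\operatorname{diag}(E_k)$, and $f_k$ the indicator of site $k$. Let $\mathcal A_k$ be the event that no walker visits site $k$.

Conditioning on $\mathcal A_k$ gives the data of the instance in which $f_k=0$ and $E_k$ is replaced by $-\varepsilon$. Validity and $\varepsilon\to0$ give

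$$\mathbb E[\hat L-E_\alpha^\star\mid\mathcal A_k]\ge|E_k|^\alpha .$$

Put $U=\sum_k|E_k|^\alpha1_{\mathcal A_k}$. By tightness,

$$\operatorname{Cov}(\hat L,U)\ge q^M\sum_k|E_k|^{2\alpha}.$$

For $k\ne\ell$, we have $\Pr(\mathcal A_k\cap\mathcal A_\ell)=(1-2/K)^M\le q^{2M}$. Hence

$$\operatorname{Var}U\le q^M(1-q^M)\sum_k|E_k|^{2\alpha},$$

and Cauchy–Schwarz proves (i).

*Unbiasedness.* We have $\mathbb EP_i=\mathsf G$, so $\mathbb E\Pi_{i-1}=(I-\mathsf G)^{i-1}$. The matrix $(Hf)(x_i)u_i^\top/|f(x_i)|$ is independent of $\Pi_{i-1}$ and has mean $\mathsf H$. Thus $\mathbb E\hat L_0=\mathcal L(f)$.

*Variational guarantee.* Define $F$ on $\mathbb R^K$ by $Fa=\sum_ka_kf_k$. Then $\mathsf G=F^*F$ and $\mathcal L(f)=\operatorname{tr}(H\rho)$, where

$$\rho=FQ(\mathsf G)F^*=h(FF^*).$$

The eigenvalues of $\mathsf G$ lie in $[0,1]$. On this interval $h\ge0$, since $\delta\le1$. Moreover, $h$ is strictly concave, with $h'(1/K)=0$ and $h(1/K)=1$. Therefore $0\preceq\rho\preceq I$, and $\rho$ is a projection of rank $K$ exactly when $\mathsf G=I/K$. Lemma A.1 gives the inequality and its equality case.

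*Variance.* At a solution, $Hf=Df$ for a symmetric $D$ with eigenvalues $E_k$. Since $P_i\Pi_{i-1}=\Pi_{i-1}-\Pi_i$, the sum (5) telescopes to $T(D)$.

With $Y=\operatorname{tr}(D\Pi_M)$, we have $\mathbb E[Y\mid x_i]=q^{M-1}\operatorname{tr}(D(I-P_i))$. Hence

$$-cT(D)=Y-\sum_i\mathbb E[Y\mid x_i]+\text{constant}.$$

After centering, the subtracted sum is the orthogonal projection of $Y$ onto sums of functions of single walkers. Thus $c^2\operatorname{Var}T(D)\le\operatorname{Var}Y$, and Lemma A.2 proves (ii). ∎

**Remark.** In the lower bounds of Theorems 3.2 and 4.1, each site can be replaced by a short interval with Dirichlet boundary conditions and a constant potential, with its indicator replaced by the ground state. These bounds therefore hold for Schrödinger operators on disconnected domains, even if the estimator sees all derivatives of $f$ at the walkers.

### C.2 Proof of Proposition 4.1

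*Unbiasedness.* We have $\mathbb ET(D)=\operatorname{tr}(Dh(\mathsf G))$, $\mathbb E\hat Q=Q(\mathsf G)$, and

$$\mathbb E[\xi\mid x_{1:M}]=\int r^\top\hat Qf .$$

Together with $\mathsf H=D\mathsf G+\int rf^\top$, these give $\mathbb E\hat L_1=\mathcal L(f)$. If $r=0$, then $\hat L_1=T(D)=\hat L_0$.

*Variance decomposition.* For $D=\mathsf H\mathsf G^{-1}$, the function $r_k$ is the component of $Hf_k$ orthogonal to the span of $f$. The conditional mean of $\xi$ then vanishes, and $\int|r|^2\le\sigma^2$. Hence

$$\operatorname{Var}\hat L_1=\operatorname{Var}T(D)+\mathbb E\xi^2/J .$$

*Residual term.* Put $\theta=1-\gamma/K$. For a fixed vector $v$,

$$\mathbb E|(I-P_i)v|^2=v^\top(I-\mathsf G)v\le\theta|v|^2,$$

so $\mathbb E|\Pi_iv|^2\le\theta^i|v|^2$. For unit $v$, Minkowski's inequality and $0\le\delta\le1$ give

$$\bigl(\mathbb E|\hat Qv|^2\bigr)^{1/2}\le\frac1c\sum_{i\ge0}\theta^{i/2}\le\frac{2K}{c\gamma}.$$

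Consequently,

$$\mathbb E\xi^2\le\mathbb E\frac{|w|^2|r(y)|^2}{|f(y)|^2}\le\frac{4K^2\sigma^2}{c^2\gamma^2}.$$

*Projection term.* The standard deviation of $\operatorname{tr}(D\Pi_M)$ is at most $\sqrt K\theta^{M/2}\|D\|_F$. That of $q^{M-1}\sum_i\operatorname{tr}(DP_i)$ is at most $\sqrt Mq^{M-1}\|D\|_F$, which obeys the same bound because

$$Mq^{2M-2}\le q^{M-1}\le K\theta^M .$$

Thus $\operatorname{Var}T(D)\le4K\theta^M\|D\|_F^2/c^2$, and $\theta^M\le e^{-\gamma M/K}$ completes the proof. ∎

### C.3 Proof of Theorem 4.2

*Lower bound.* Use the instance of Appendix C.1, but vary the measure of site $1$ so that a walker visits it with probability $s\in(0,1/K]$. Then

$$\mathsf G=\operatorname{diag}\Bigl(s,\frac{1-s}{K-1},\dots,\frac{1-s}{K-1}\Bigr),\qquad\mathsf H=\operatorname{diag}(E_k)\,\mathsf G .$$

Let $\ell(s)$ be the objective at these matrices. At $s=0$, they are the matrices of the instance with $f_1=0$ and $E_1$ replaced by $-\varepsilon$. Hence $\ell(0)-\ell(1/K)\ge|E_1|$.

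Take $\dot f=(f_1,0,\dots,0)^\top$. An unbiased estimator $\hat g$ has mean $m(s)=2s(1-s)\ell'(s)$. The values seen at a site do not depend on $s$, so

$$m(s)=\mathbb E_{1/K}\Bigl[\hat g\prod_i\kappa_s(x_i)\Bigr],$$

where $\kappa_s$ equals $Ks$ at site $1$ and $(1-s)/q$ elsewhere. In particular, $m$ is a polynomial with $m(0)=0$.

Under the uniform distribution on the sites,

$$\mathbb E\kappa_s^2=Ks^2+(1-s)^2/q\le1/q,\qquad\mathbb E(\partial_s\kappa_s)^2=K/q .$$

The derivative of $\prod_i\kappa_s(x_i)$ therefore has mean zero and $L^2$ norm at most $M\sqrt Kq^{-M/2}$. With $V=\operatorname{Var}_{1/K}\hat g$, this gives $|m'(s)|\le M\sqrt{KV}q^{-M/2}$.

Since $m(0)=0$ and $2(1-s)\ge1$, the same bound holds for $|\ell'(s)|$. Integration over $[0,1/K]$ yields $|E_1|\le M\sqrt{V/K}\,q^{-M/2}$, which proves (i).

*Gradient identity.* Take $Z=1$, and define

$$\mathsf X=\int\dot ff^\top,\qquad\mathsf R=\int rf^\top,\qquad\mathsf W=\int\dot fr^\top .$$

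By scale invariance, we may replace $\dot f$ with $\dot f-(\operatorname{tr}\mathsf X)f$, along which $Z$ is stationary. This replaces $\mathsf X$ and $\mathsf W$ with

$$\tilde{\mathsf X}=\mathsf X-(\operatorname{tr}\mathsf X)\mathsf G,\qquad\tilde{\mathsf W}=\mathsf W-(\operatorname{tr}\mathsf X)\mathsf R^\top .$$

Then $\dot{\mathsf G}=\tilde{\mathsf X}+\tilde{\mathsf X}^\top$, and $\dot{\mathsf H}$ is $\tilde{\mathsf X}D+\tilde{\mathsf W}$ plus its transpose. Write $Q=Q(\mathsf G)$ and $h=h(\mathsf G)$. Using $\mathsf H=D\mathsf G+\mathsf R$ and $\mathsf G\dot Q=\dot h-\dot{\mathsf G}Q$, we obtain

$$\dot{\mathcal L}=\operatorname{tr}(D\dot h)+\operatorname{tr}\bigl(\tilde{\mathsf X}[D,Q]\bigr)+\operatorname{tr}(\dot Q\mathsf R)+2\operatorname{tr}(Q\tilde{\mathsf W}).\tag{8}$$

*Residual terms.* Symmetry of $\mathsf H$ gives $[D,\mathsf G]=\mathsf R^\top-\mathsf R$. Moreover,

$$[D,\mathsf G^j]=\sum_{i=0}^{j-1}\mathsf G^i[D,\mathsf G]\mathsf G^{j-1-i}.$$

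The last three terms of (8) are therefore polynomials of degree at most $M+1$ in the entries of $\mathsf G,\mathsf X,\mathsf R,\mathsf W$. Each monomial contains exactly one entry of $\mathsf R$ or $\mathsf W$.

Estimate each factor by its integrand divided by $|f|^2$, at a distinct walker, and always use the last walker for $\mathsf R$ or $\mathsf W$. The result is unbiased, needs $K$ Laplacians, and vanishes when $r=0$.

*Remaining term.* We have

$$c\,\dot h=\sum_{j=1}^M(I-\mathsf G)^{M-j}\,\dot{\mathsf G}\,(I-\mathsf G)^{j-1}-\delta\dot{\mathsf G}.$$

Estimate $\dot{\mathsf G}$ from two walkers by

$$\Gamma=vu_1^\top+u_1v^\top-2(v^\top u_1)P_2,\qquad v=\dot f(x_1)/|f(x_1)| .$$

It is unbiased and satisfies $\mathbb E\|\Gamma\|_F^2\le16\|\dot f\|^2$. In each summand, replace the factors $I-\mathsf G$ by the matrices $I-P_i$ of the other $M-1$ walkers.

At a solution, each such factor multiplies the expected squared Frobenius norm by $q$. By Minkowski's inequality, the resulting estimator of $\operatorname{tr}(D\dot h)$ has $L^2$ norm at most

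$$\frac4c\bigl(Mq^{(M-1)/2}+\delta\bigr)\|D\|_F\|\dot f\|\le\frac8cMq^{(M-1)/2}\|D\|_F\|\dot f\| .$$

Squaring and using $\|D\|_F^2=\sum_kE_k^2$ proves (ii). ∎
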